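\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Reg}{Reg}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{An Approximation Scheme for Time Slot Pricing\\ with Heterogeneous Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company posts a price for each of $n$ time slots of limited capacity. Each user has a cost function of their own, and either takes a slot of largest surplus or leaves. The only assumption on a user is that the value of the service does not increase as one moves away from a preferred time. The company seeks prices of maximum revenue under which no slot is overloaded.

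Bilenne and Meunier treated the case where all users share one strictly convex cost function, and left open the complexity of the problem for diverse users. We give a polynomial-time approximation scheme for real prices, which respects the capacities and the users' choices exactly. Equivalently, unit-demand envy-free pricing with limited supply has an approximation scheme for all single-peaked valuations. With an additive error, the method extends to a bounded number of stations, bounded service durations, and non-atomic populations. Unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial scheme, and the problem with a finite price set cannot be approximated within $n^{1-\varepsilon}$, even for strongly convex costs.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An operator of charging stations wants to spread demand over the day by means of prices. Each time slot can take a limited volume of users, the users choose freely, and the operator wants the largest revenue compatible with the capacities. Bilenne and Meunier~\cite{BM} modeled this situation with users who differ only in their preferred time. Such users pick their slots in the order of their preferred times, which reduces the problem to a longest path computation.

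Actual users differ in other ways. A taxi driver may pay a lot and refuse to wait, whereas a commuter accepts any slot of the night. When both are present, the order is lost. A flexible user may pass over many slots that others use, and the load of a slot then depends on distant prices. The conclusion of~\cite{BM} leaves open the complexity of richer models, naming diversity in cost function and in service duration. It also asks what happens without strict convexity and non-atomicity.

We determine the approximability of the problem for arbitrary diversity in cost function, with neither of these two assumptions. We also obtain an additive scheme for bounded durations.

\subsection{Problem Formulation}\label{sec:formulation}

There are $n$ slots, at times $t_1<\dots<t_n$, with capacities $\nu_j\geq0$. There are $m$ types of users. Type $i$ has volume $\mu_i>0$ and attaches the value $v_{ij}$ to slot $j$. The values are \emph{single-peaked}: each type has a slot $\pi_i$ such that
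\[
v_{i1}\leq\dots\leq v_{i\pi_i}\geq\dots\geq v_{in}\,.
\]
The users of~\cite{BM} have $v_{ij}=-d(s_i-t_j)$, where $s_i$ is a preferred time and $d$ is a common strictly convex function. Here each type may have its own quasiconvex function $d_i$. This covers individual willingness to pay, different costs for being early and late, and hard time windows.

Under prices $p$, the surplus of type $i$ is $u_i(p)=\max\bigl(0,\max_j(v_{ij}-p_j)\bigr)$. An \emph{assignment} is a matrix $x\in\R_+^{m\times n}$ with $\sum_jx_{ij}\leq\mu_i$ for all $i$ and $\sum_ix_{ij}\leq\nu_j$ for all $j$. Given a set $P$ of allowed prices, the company solves
\begin{equation}\label{U}\tag{U}
\begin{array}{rl}
\text{maximize}& R(p,x)=\sum_{i,j}p_jx_{ij}\\[1mm]
\text{subject to}& p\in P^n\text{ and $x$ is an assignment},\\
& v_{ij}-p_j=u_i(p)\quad\text{whenever }x_{ij}>0,\\
& \sum_jx_{ij}=\mu_i\quad\text{whenever }u_i(p)>0\,.
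\end{array}
\end{equation}
Thus every user gets a best choice, and no user with positive surplus is turned away. The company may direct indifferent users. This is the optimistic convention of bilevel programming, and the usual one in envy-free pricing~\cite{GHK}.

Unless stated otherwise, $P=\R$. The optimal value is denoted by $\Opt$, and it is attained. Indeed, for fixed $p$ the feasible $x$ form a face of the polytope of assignments, so only its finitely many vertices matter, and for fixed $x$ the problem is a linear program whose value is bounded above.

We also consider two extensions.
\begin{itemize}
\item \emph{Durations and stations.} There are $S$ stations and a maximal duration $\Delta$. Each \emph{resource} $(s,j)\in[S]\times[n+\Delta-1]$ has a capacity and receives a nonnegative price. A \emph{mode} is a pair $\kappa=(s,\delta)\in[S]\times[\Delta]$. An \emph{option} $o=(\kappa,j)$, with $j\in[n]$, uses the resources $(s,j),\dots,(s,j+\delta-1)$, and its price $p(o)$ is the sum of their prices. The values $v_{i\kappa j}$ are single-peaked in $j$, with a peak $\pi_i$ common to all modes. The value $-\infty$ marks an option to which the type cannot be assigned. In~\eqref{U}, options replace slots, and the capacities bound the volume using each resource. Units are chosen so that the total volume is $1$ and all values are at most $1$.

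\item \emph{Non-atomic populations.} In the previous model, the list of types may be replaced by a probability measure $\mu$ on value vectors. A \emph{choice} is an option or the decision to leave, which has value and price $0$. We call $\mu$ \emph{tie-free} if, for all distinct choices $o,o'$ and all $c\in\R$, the users with $v_o,v_{o'}$ finite and $v_o-v_{o'}=c$ form a null set. The volume of an option $o$ is then $\mu(I_o(p))$, where $I_o(p)$ is the set of users for whom $o$ is a best choice, and $\Opt$ is the supremum of the revenue over prices that respect the capacities. Every mixture of populations of the kind studied in~\cite{BM} is tie-free.
\end{itemize}

\subsection{Contributions}

For finite populations, all data are rational and written in binary. Our main result needs no bound on the number of cost functions or on the range of the data.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2]$, a feasible solution of~\eqref{U} with revenue at least $(1-\varepsilon)\Opt$ can be computed in time $(mn/\varepsilon)^{O(\varepsilon^{-4}\log^2(1/\varepsilon))}$ times a polynomial in the input size. If the volumes and capacities are integers, then so are the entries of the assignment.
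\end{theorem}

The second result covers the two extensions. Its error is additive, as is the gap proved for real prices in~\cite[Theorem~1.2]{BM}.

\begin{theorem}\label{thm:durations}
Fix $S$, $\Delta$, and $\varepsilon\in(0,1/2]$ in the model with durations and stations.
\begin{enumerate}
\item[(i)] For a finite population, a feasible solution with revenue at least $\Opt-\varepsilon$ can be computed in polynomial time.
\item[(ii)] Let $\mu$ be tie-free, let all capacities be at least $\underline\nu\in(0,1]$, and let $\gamma\in(0,1)$. With probability at least $1-\gamma$, one can compute prices that respect all capacities under $\mu$ and earn at least $\Opt-\varepsilon$. The numbers of independent samples from $\mu$, arithmetic operations, and comparisons are polynomial in $n$, $1/\underline\nu$, and $\log(1/\gamma)$.
\end{enumerate}
\end{theorem}

The third result marks the limits of Theorem~\ref{thm:main}. In particular, finite price sets, which are solved exactly in~\cite[Theorem~1.1]{BM}, become the hard case once the cost functions differ.

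\begin{theorem}\label{thm:hard}
Suppose $\mathrm{P}\neq\mathrm{NP}$, and restrict~\eqref{U} to values $v_{ij}=-d_i(s_i-t_j)$, where each $d_i$ is strongly convex with its minimum at $0$.
\begin{enumerate}
\item[(i)] When $P=\R$, there is no fully polynomial-time approximation scheme.
\item[(ii)] When $P$ is a finite set given in the input, there is no polynomial-time $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$.
\end{enumerate}
\end{theorem}

The obstacle to a dynamic program is the set of users who prefer a time on one side of a given instant and are served on the other side. Their tolerances differ, so this set has exponentially many possible descriptions. Our main tool is a scheduling lemma (Lemma~\ref{lem:deadlines}): after a small loss of volume, deadlines can be advanced so that only a \emph{constant} number of distinct deadlines are pending at any instant. A second tool (Lemma~\ref{lem:repair}) turns approximately optimal choices into exactly optimal ones by solving one transport problem. It tolerates arbitrary envy toward much more expensive slots, which lets us separate price scales in spite of the capacities.

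\subsection{Literature Review}

Problem~\eqref{U} is a case of unit-demand envy-free pricing with limited supply. For arbitrary values, Guruswami et al.~\cite{GHK} gave a logarithmic approximation based on Walrasian equilibria with reserve prices. They also proved APX-hardness with buyers interested in at most two items, so Theorem~\ref{thm:main} cannot extend to values with two peaks unless $\mathrm{P}=\mathrm{NP}$. Exact algorithms are known for a Monge structure~\cite{Gun} and for metric substitutability~\cite{CGV}.

The closest result is due to Chawla, Rezvan, Teng, and Tzamos~\cite{CRTT}. For \emph{unlimited} supply and \emph{totally ordered} items, that is, when $\pi_i=n$ for all $i$, they give an approximation scheme and prove strong NP-hardness. They also treat partial orders of bounded width. Theorem~\ref{thm:main} removes both restrictions of their totally ordered case. We know of no earlier constant-factor approximation for single-peaked values with limited supply.

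Van Lent, Golak, and Grigoriev~\cite{LGG} consider values that decrease linearly from a common peak. They obtain a fully polynomial scheme without capacities and a pseudo-polynomial algorithm with capacities. Anshelevich, Kar, and Sekar~\cite{AKS}, also motivated by vehicle charging, give a $1.88$-approximation for uniform values on arbitrary sets of items, under hazard-rate and support assumptions on demand. Chawla et al.~\cite{CDH} study time-of-use prices for jobs with windows and lengths, with welfare as the objective.

Several of our ingredients are classical. Discounting prices to absorb small errors is an idea usually credited to Nisan. Its combination with a matching appears in~\cite{DW,RW}, and Lemma~\ref{lem:regret} is a version of that argument. The separation of price scales follows~\cite{CRTT} and the shifting technique of~\cite{HM}. Lemma~\ref{lem:deadlines} is in the spirit of speed augmentation~\cite{KP}, but we have not seen its statement elsewhere. The proof of Theorem~\ref{thm:hard}(i) adapts the vertex cover reduction of~\cite{GHK} to convex costs.

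\section{Preliminary Results}\label{sec:prelim}

Throughout, ``between'' includes the endpoints, in either order. Single-peakedness is used only in the following form.

\begin{fact}\label{fact:peak}
If $j$ lies between $\pi_i$ and $e$, then $v_{ij}\geq v_{ie}$.
\end{fact}

\subsection{Few Deadlines}

Consider finitely many \emph{jobs}. Job $\omega$ has a volume $w_\omega\geq0$ and a window $[a_\omega,b_\omega]\subseteq[n]$, whose ends are its release time and its deadline. Given capacities $c_1,\dots,c_n$, the jobs are \emph{schedulable} if each volume can be split among the slots of its window without exceeding the capacities. By Hall's theorem, this holds if and only if, for every interval $J$, the jobs with windows contained in $J$ have total volume at most $c(J)=\sum_{j\in J}c_j$. For $\eta\in(0,1)$, set
\[
H(\eta)=\lceil\eta^{-1}\ln\eta^{-1}\rceil\,.
\]

\begin{lemma}[Few deadlines]\label{lem:deadlines}
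In any schedulable family, one can select jobs carrying at least a fraction $1-\eta$ of the volume, and give them new deadlines $e_\omega\in[a_\omega,b_\omega]$, so that:
\begin{enumerate}
\item[(i)] the selected jobs are schedulable with volumes $(1-\eta)w_\omega$ and windows $[a_\omega,e_\omega]$;
\item[(ii)] for every slot, the new windows containing it have at most $H(\eta)$ distinct deadlines.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe an operation on a pair $(I,\Omega)$, where $I$ is an interval and $\Omega$ is a set of jobs with windows in $I$. Write $A[\alpha,\beta]$ for the volume of the jobs of $\Omega$ released in $[\alpha,\beta]$. Cut $I$ into \emph{blocks} from left to right: a block starting at $\alpha$ ends at the least $\beta\geq\alpha$ such that
\[
(1-\eta)A[\alpha,\beta]\leq c([\alpha,\beta])\,.
\]
This is well defined, since $\beta=\max I$ satisfies the inequality by Hall's condition. The inequality fails on every nonempty proper prefix of the block. By subtraction,
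\begin{equation}\label{eq:suffix}
(1-\eta)A[k,\beta]\leq c([k,\beta])\qquad\text{for all }k\in[\alpha,\beta]\,.
\end{equation}

Let $\Omega_B$ be the set of jobs of $\Omega$ released in the block $B=[\alpha,\beta]$. Select those with $b_\omega\geq\beta$, and give them the deadline $e_\omega=\beta$. The others form a set $\Omega'_B$ and have their windows in $[\alpha,\beta-1]$. If $\beta=\alpha$, this set is empty. Otherwise, Hall's condition and the minimality of $\beta$ give
\begin{equation}\label{eq:decay}
w(\Omega'_B)\leq c([\alpha,\beta-1])<(1-\eta)A[\alpha,\beta-1]\leq(1-\eta)\,w(\Omega_B)\,.
\end{equation}

In the first round, apply the operation to $[n]$ and all the jobs. In each later round, apply it to all the pairs $(B,\Omega'_B)$ from the previous round. Stop after $H(\eta)$ rounds. By~\eqref{eq:decay}, the unselected jobs carry at most a fraction $(1-\eta)^{H(\eta)}\leq\eta$ of the volume. Every new window is a suffix of a block, and every slot belongs to one block per round. This proves~(ii).

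For~(i), fix an interval $J$. We claim that, for every block $B$, the selected jobs of $\Omega_B$ with new windows in $J$ have volume at most $c(J\cap B)/(1-\eta)$. We use induction from the last round to the first. If $\max B\in J$, then $J\cap B$ is a suffix of $B$ in which all these jobs are released, and~\eqref{eq:suffix} applies. If $\max B\notin J$, then all these jobs were selected in later rounds. There are none if $B$ belongs to the last round, and otherwise we sum the induction hypothesis over the blocks into which $B$ is cut. Summing the claim over the blocks of the first round gives Hall's condition for~(i).
\end{proof}

\subsection{Routings}

A \emph{routing} is an array of numbers $z_{ije}\geq0$, with $i\in[m]$ and $j,e\in[n]$, that vanishes unless $j$ lies between $\pi_i$ and $e$. One may think of $z_{ije}$ as a volume of type $i$ that leaves its peak, agrees to go as far as $e$, and is served at $j$. The \emph{flow} of $z$ is given by
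\[
\varphi_k(e)=\sum_{i,j}z_{ije}\bigl(\mathbf 1_{\pi_i\leq k}-\mathbf 1_{j\leq k}\bigr),\qquad 0\leq k\leq n\,.
\]
It satisfies $\varphi_0=\varphi_n=0$ and
\begin{equation}\label{eq:sign}
\varphi_k(e)\geq0\ \text{ if }k<e,\qquad \varphi_k(e)\leq0\ \text{ if }k\geq e\,.
\end{equation}
In terms of the \emph{marginals} $y_{ie}=\sum_jz_{ije}$ and $\sigma_{je}=\sum_iz_{ije}$, we have
\begin{equation}\label{eq:conservation}
\varphi_k(e)-\varphi_{k-1}(e)=\sum_{i\colon\pi_i=k}y_{ie}-\sigma_{ke}\,.
\end{equation}

\begin{fact}\label{fact:decomposition}
If $y,\sigma\geq0$ and $\varphi$ satisfy $\varphi_0=\varphi_n=0$, \eqref{eq:sign}, and~\eqref{eq:conservation}, then some routing has marginals $y$ and $\sigma$.
\end{fact}

Indeed, for fixed $e$, the numbers $|\varphi_k(e)|$ form a flow on the path $1,\dots,n$ with all edges directed toward $e$. Its supplies are the $y_{ie}$, placed at $\pi_i$, and its demands are the $\sigma_{je}$. A path decomposition yields the routing in polynomial time.

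\begin{proposition}\label{prop:routing}
Let $x\in\R_+^{m\times n}$, $\eta\in(0,1)$, and $\theta>0$. There is a routing $z$ with entries in $\theta\Z$ such that:
\begin{enumerate}
\item[(i)] $\sum_{j,e}z_{ije}\leq\sum_jx_{ij}$ for all $i$, and $\sum_{i,e}z_{ije}\leq\sum_ix_{ij}$ for all $j$;
\item[(ii)] if $z_{ije}>0$, then $v_{ie}\geq v_{ik}$ for some $k$ with $x_{ik}>0$;
\item[(iii)] $\sum z_{ije}\geq(1-\eta)^2\sum x_{ij}-mn^2\theta$;
\item[(iv)] every $\varphi_k$ has at most $2H(\eta)$ nonzero entries.
\end{enumerate}
\end{proposition}

\begin{proof}
For each pair $(i,k)$ with $k\geq\pi_i$ and $x_{ik}>0$, create a job with volume $x_{ik}$ and window $[\pi_i,k]$. Let $c_k$ be the total volume of the jobs with deadline $k$. The jobs are schedulable, so Lemma~\ref{lem:deadlines} applies. If job $(i,k)$ receives the deadline $e$, add to $z_{ije}$ the part of it that is scheduled at $j$. Then $v_{ie}\geq v_{ik}$ by Fact~\ref{fact:peak}. Treat the pairs with $k<\pi_i$ in the same way, with time reversed. Finally, round the $mn^2$ entries down to multiples of $\theta$. Properties (i)--(iii) follow. A job contributes to $\varphi_k(e)$ only if its new window contains $k$ and its new deadline is $e$. Hence each direction accounts for at most $H(\eta)$ nonzero entries.
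\end{proof}

\subsection{Restoring the Users' Choices}

The next lemma holds for arbitrary values. A slot with price $\infty$ is \emph{closed}, the others are \emph{open}, and revenues are summed over open slots only.

\begin{lemma}[Repair]\label{lem:repair}
Let $\eta\in(0,1/2)$ and $r\in(0,\infty]^n$. Let $x$ be an assignment to the open slots such that
\begin{equation}\label{eq:almost}
v_{ij}-(1-2\eta^2)r_j\geq\max(0,v_{ik}-r_k)\qquad\text{whenever }x_{ij}>0\text{ and }r_k\leq r_j/\eta\,.
\end{equation}
Then one transport problem and its dual yield a feasible solution of~\eqref{U} with revenue at least $(1-3\eta)R(r,x)$. Its assignment is integral if the volumes and capacities are.
\end{lemma}

\begin{proof}
Set $w_{ij}=v_{ij}-(1-\eta)r_j$. Let $x'$ maximize $\sum w_{ij}x'_{ij}$ over the assignments to open slots. We choose a vertex, which is integral for integral volumes and capacities. Let $\alpha_i,\lambda_j\geq0$ be optimal dual variables. Put $p_j=(1-\eta)r_j+\lambda_j$ for open slots, and price the closed slots above all values. Then $v_{ij}-p_j\leq\alpha_i$, with equality when $x'_{ij}>0$, and type $i$ is fully served when $\alpha_i>0$. So $(p,x')$ is feasible, and $R(p,x')\geq(1-\eta)R(r,x')$. It remains to prove
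\begin{equation}\label{eq:goal}
R(r,x')\geq(1-2\eta)R(r,x)\,.
\end{equation}

Send a flow $(x_{ij}-x'_{ij})^+$ from slot $j$ to type $i$, and a flow $(x'_{ij}-x_{ij})^+$ from $i$ to $j$. Decompose it into cycles and into simple paths going from nodes with net outflow to nodes with net inflow. Per unit of flow, a path contributes to $R(r,x)-R(r,x')$ the price of its first node minus that of its last node, where types have price $0$. Cycles contribute $0$, and paths starting at a type contribute at most $0$.

Consider a path $j_0,i_0,j_1,i_1,\dots,j_h$ starting at a slot. If it ends at a type, we append $j_h=\varnothing$, with $r_\varnothing=v_{i\varnothing}=w_{i\varnothing}=0$. We claim that
\begin{equation}\label{eq:path}
r_{j_0}-r_{j_h}\leq2\eta\sum_{s<h}r_{j_s}\,.
\end{equation}
The flow leaving a slot $j$ is at most $\sum_ix_{ij}$, so summing~\eqref{eq:path} over the decomposition gives~\eqref{eq:goal}.

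Let $\ell$ be the first index with $r_{j_{\ell+1}}>r_{j_\ell}/\eta$, or $\ell=h$ if there is none. In $x'$, move the same small volume of type $i_s$ from $j_{s+1}$ back to $j_s$, for every $s<\ell$. The result is an assignment. Indeed, $j_0$ carries less under $x'$ than under $x$, and if $j_\ell=\varnothing$, then $i_{\ell-1}$ is served less under $x'$ than under $x$. The optimality of $x'$ and~\eqref{eq:almost} give
\[
0\leq\sum_{s<\ell}\bigl(w_{i_sj_{s+1}}-w_{i_sj_s}\bigr)\leq\sum_{s<\ell}\bigl(2\eta^2r_{j_s}+\eta(r_{j_{s+1}}-r_{j_s})\bigr)\,,
\]
that is, $r_{j_0}\leq r_{j_\ell}+2\eta\sum_{s<\ell}r_{j_s}$. If $\ell\geq h-1$, then $r_{j_\ell}\leq r_{j_h}$. If $\ell\leq h-2$, then $r_{j_\ell}<\eta r_{j_{\ell+1}}$ and $\ell+1<h$. In both cases~\eqref{eq:path} follows.
\end{proof}

\begin{remark}
It is observed in~\cite[Remark~1.1]{BM} that the dual prices of optimal transport enforce the capacities but do not account for revenue. Lemma~\ref{lem:repair} shows that they also secure the revenue once suitable reserve prices $(1-\eta)r$ are imposed. The task of the algorithm is to find these reserves.
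\end{remark}

\section{Algorithm for Single-Peaked Users}\label{sec:main}

This section proves Theorem~\ref{thm:main}. We first describe the algorithm and derive the theorem from two lemmas. Their proofs follow in Section~\ref{sec:proofs}.

\subsection{Description of the Algorithm and Proof of Theorem~\ref{thm:main}}\label{sec:algo}

Set
\[
\eta=\frac1{\lceil9/\varepsilon\rceil},\qquad V=\max_{i,j}v_{ij},\qquad M=\sum_i\mu_i,\qquad\Lambda=\max_{i,j}v_{ij}^+\min(\mu_i,\nu_j),\qquad\theta=\frac{\eta\Lambda}{mn^3}\,.
\]
We have $\Lambda\leq\Opt\leq mn\Lambda$. The upper bound holds because $p_jx_{ij}\leq\Lambda$ in every feasible solution. For the lower bound, take $(i,j)$ attaining $\Lambda>0$ and price all other slots above $V$. Give $j$ the least price $p_j\geq v_{ij}$ at which the users with positive surplus fit in the slot. A volume of at least $\min(\mu_i,\nu_j)$ can then be sold. If $\Lambda=0$, it is optimal to serve nobody, so we assume $\Lambda>0$.

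\paragraph{Bands.}
The \emph{levels} are the numbers $V(1+\eta^2)^{-\ell}$, $\ell=0,1,\dots$, that are at least $\eta\Lambda/M$. Their number and their sizes are polynomial in $1/\eta$ and the input size. Let $G$ be the least integer with $(1+\eta^2)^G\geq\eta^{-2}$. Given a \emph{shift} $c\in\{0,\dots,1/\eta-1\}$, delete the levels with $\lfloor\ell/G\rfloor\equiv c\pmod{1/\eta}$. The remaining maximal runs of consecutive levels are the \emph{bands} $Q_1,\dots,Q_B$, listed by increasing prices. Each has at most $K=G/\eta$ elements, and
\begin{equation}\label{eq:separation}
q\leq\eta^2q'\qquad\text{if $q$ belongs to a lower band than $q'$.}
\end{equation}

\paragraph{Graphs.}
For $g=B,\dots,1$ and $0\leq a<b\leq n+1$, we compute a number $F_g(a,b)$, starting from $F_{B+1}=0$. It represents the revenue obtained from the slots $a+1,\dots,b-1$ with prices in the bands $Q_g,\dots,Q_B$, when $a$ and $b$ have prices in lower bands. The indices $0$ and $n+1$ are dummy slots of value $-\infty$.

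We use a layered digraph $D_g(a,b)$, with layers $k=a,\dots,b-1$. A vertex of layer $k$ consists, for each $q\in Q_g$, of the following data.
\begin{itemize}
\item Two pointers $L(q)\in\{a,\dots,k\}$ and $N(q)\in\{k+1,\dots,b\}$. They stand for the last slot up to $k$ and the next slot after $k$ that have price $q$, with the defaults $a$ and $b$.
\item A vector $(\varphi(q,e))_{a<e<b}$ that satisfies the sign condition~\eqref{eq:sign} at $k$ and has at most $2H(\eta)$ nonzero entries. We require $q\,\varphi(q,e)\in\theta\Z\cap[-2mn\Lambda,2mn\Lambda]$. In the first and last layers, $\varphi=0$.
\end{itemize}

Let $(L,N,\varphi)$ be in layer $k-1$, let $(L',N',\varphi')$ be in layer $k$, and let $\rho\in Q_g\cup\{\infty\}$. For each type $i$ with $\pi_i=k$, put
\[
U_i=\max\Bigl(0,\ v_{ia},\ v_{ib},\ \max_{q\in Q_g}(v_{iL'(q)}-q),\ \max_{q\in Q_g}(v_{iN'(q)}-q)\Bigr).
\]
The two vertices are joined by an arc with \emph{label} $\rho$ if two conditions hold. First, the pointers satisfy
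\begin{equation}\label{eq:pointers}
N(q)=L'(q)=k\ \text{ if }q=\rho,\qquad\bigl(L'(q),N'(q)\bigr)=\bigl(L(q),N(q)\bigr)\ \text{ if }q\neq\rho\,.
\end{equation}
Second, the following system has a solution $y,\sigma\geq0$, where $i$ ranges over the types with $\pi_i=k$, $q$ over $Q_g$, and $e$ over $\{a+1,\dots,b-1\}$:
\begin{equation}\label{eq:arc}
\begin{array}{l}
\varphi'(q,e)-\varphi(q,e)=\sum_iy_{iqe}-\sigma_{qe}\,,\\[1mm]
\sum_{q,e}y_{iqe}\leq\mu_i\,,\qquad y_{iqe}=0\ \text{ if }v_{ie}-(1-2\eta^2)q<U_i\,,\\[1mm]
\sum_{q,e}\sigma_{qe}\leq\nu_k\,,\qquad\ \sigma_{qe}=0\ \text{ if }q\neq\rho\,.
\end{array}
\end{equation}
An arc with label $\infty$ has reward $0$. An arc with a finite label $\rho$ has reward
\[
F_{g+1}\bigl(\max_qL(q),k\bigr)+\max\Bigl\{\rho\sum_e\sigma_{\rho e}\colon(y,\sigma)\text{ solves~\eqref{eq:arc}}\Bigr\}\,.
\]
A vertex of the last layer has the terminal reward $F_{g+1}(\max_qL(q),b)$. We define $F_g(a,b)$ as the largest total reward of a path from the first layer to the last. Such a path exists, since one may take all labels infinite and $\varphi=0$.

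\begin{lemma}\label{lem:complete}
For some shift, $F_1(0,n+1)\geq(1-5\eta)\Opt$.
\end{lemma}

\begin{lemma}\label{lem:sound}
For every shift, a feasible solution of~\eqref{U} with revenue at least $(1-4\eta)F_1(0,n+1)$ can be built in polynomial time from longest paths in the graphs $D_g(a,b)$. Its assignment is integral if the volumes and capacities are.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Try all shifts and keep the best solution. By the two lemmas, its revenue is at least $(1-9\eta)\Opt\geq(1-\varepsilon)\Opt$. A layer has at most
\[
(n+1)^{2K}\bigl(5m^2n^5/\eta\bigr)^{2KH(\eta)}
\]
vertices, where $K=O(\eta^{-3}\log(1/\eta))$ and $H(\eta)=O(\eta^{-1}\log(1/\eta))$. Each potential arc requires one linear program of polynomial size. There are $O(Bn^2)$ graphs per shift, all acyclic. The running time follows.
\end{proof}

\subsection{Proofs of the Lemmas}\label{sec:proofs}

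Given a shift, a \emph{tariff} is a vector $r$ with entries in $Q_1\cup\dots\cup Q_B\cup\{\infty\}$. A \emph{$g$-gap} of $r$ is a pair $(a,b)$ of consecutive elements of
\[
\{0,n+1\}\cup\{j\colon r_j\in Q_1\cup\dots\cup Q_{g-1}\}\,.
\]
Let $u_i^g(r)$ be the surplus of type $i$ when the slots in bands below $g$ are free, those in band $g$ keep their prices, and all others are closed. For $q\in Q_g$, we say that $i$ \emph{accepts} $(q,e)$ if
\[
v_{ie}-(1-2\eta^2)q\geq u_i^g(r)\,.
\]
This does not depend on the prices in bands above $g$.

\begin{fact}\label{fact:local}
Let $r$ be a tariff and $g\in[B]$.
\begin{enumerate}
\item[(i)] If $i$ accepts $(q,e)$ with $q\in Q_g$, then no slot of a lower band lies between $\pi_i$ and $e$.
\item[(ii)] Let $(a,b)$ be a $g$-gap. Consider a path through $D_g(a,b)$ whose label at each slot $k$ is $r_k$ if $r_k\in Q_g$, and $\infty$ otherwise. Then $U_i=u_i^g(r)$ for all $i$ with $a<\pi_i<b$.
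\end{enumerate}
\end{fact}

\begin{proof}
A slot $k$ contradicting~(i) would give $u_i^g(r)\geq v_{ik}\geq v_{ie}>v_{ie}-(1-2\eta^2)q$. For~(ii), we have $L\equiv a$ in the first layer and $N\equiv b$ in the last. By~\eqref{eq:pointers}, forward induction for $L$ and backward induction for $N$ show that the pointers have their intended meaning. By Fact~\ref{fact:peak}, among equally priced slots on one side of $\pi_i$, the nearest is best for $i$. This applies to the slots of price $q$ in the gap. It also shows that no slot beyond $a$ or $b$ is better than these two slots taken for free.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $(p,x)$ be optimal. Close the unused slots and those with $p_j<\eta\Lambda/M$, and delete their columns from $x$. The revenue drops by at most $\eta\Lambda$. The other prices are at most $V$, and we round each one up to a level $r_j$, so that $(1-\eta^2)r_j\leq p_j\leq r_j$. Choose a shift whose deleted levels carry at most a fraction $\eta$ of the revenue, and close the corresponding slots in the same way. We obtain a tariff $r$ with
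\[
(1-2\eta)\Opt\leq R(r,x)\leq2mn\Lambda\,.
\]
If $x_{ij}>0$ and $r_j\in Q_g$, then for every slot $k$,
\[
v_{ij}-(1-2\eta^2)r_j\geq v_{ij}-p_j+\eta^2r_j\geq\max(0,v_{ik}-p_k)+\eta^2r_j\,.
\]
We have $p_k\leq r_k$ when $k$ is in band $g$, and $p_k\leq\eta^2r_j$ when $k$ is in a lower band, by~\eqref{eq:separation}. Hence $i$ accepts $(r_j,j)$.

For each price $q$, apply Proposition~\ref{prop:routing} with unit $\theta/q$ to the part of $x$ supported on the slots of price $q$. Let $z^q$ be the resulting routing and $\varphi^q$ its flow. If $z^q_{ije}>0$, then $r_j=q$ and $i$ accepts $(q,e)$. At most $n$ prices are used, so
\begin{equation}\label{eq:zrevenue}
\sum_qq\sum_{i,j,e}z^q_{ije}\geq(1-\eta)^2(1-2\eta)\Opt-mn^3\theta\geq(1-5\eta)\Opt\,.
\end{equation}
Moreover, every $q\,\varphi^q_k(e)$ is a multiple of $\theta$ with absolute value at most $2mn\Lambda$.

We show by downward induction on $g$ that, for every $g$-gap $(a,b)$, the number $F_g(a,b)$ is at least the revenue of these routings on the slots $a+1,\dots,b-1$. A $(B+1)$-gap contains no open slot, which settles the base case.

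Let $g\leq B$ and $q\in Q_g$. By Fact~\ref{fact:local}(i), whenever $z^q_{ije}>0$, the slots $\pi_i$, $j$, and $e$ are strictly inside the same $g$-gap. Therefore $\varphi^q_a=\varphi^q_{b-1}=0$, and for $a\leq k<b$ the vector $\varphi^q_k$ is supported on $\{a+1,\dots,b-1\}$. These flows and the true pointers of $r$ define one vertex in each layer of $D_g(a,b)$. With the labels of Fact~\ref{fact:local}(ii), the pointers satisfy~\eqref{eq:pointers} and give $U_i=u_i^g(r)$, as in the proof of that fact. The marginals of the routings then solve~\eqref{eq:arc}, by~\eqref{eq:conservation} and Proposition~\ref{prop:routing}(i). We thus have a path. Its reward is at least the revenue of band $g$ in the gap, plus one term $F_{g+1}$ for each $(g+1)$-gap contained in $(a,b)$. This completes the induction. As $(0,n+1)$ is the only $1$-gap, the lemma follows from~\eqref{eq:zrevenue}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
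Take a longest path in $D_1(0,n+1)$ and use its finite labels as prices. In each resulting $2$-gap $(a,b)$, do the same with $D_2(a,b)$, and continue through all bands. Close the slots that never receive a price. This defines a tariff $r$, and Fact~\ref{fact:local}(ii) applies to all the paths used.

Along each path, take optimal solutions of~\eqref{eq:arc}. For each price $q$, extend the flow and the marginals by zero outside the gap, and apply Fact~\ref{fact:decomposition}. If the resulting routing has $z_{ije}>0$, then $r_j=q$ and $i$ accepts $(q,e)$. By Fact~\ref{fact:peak}, $i$ also accepts $(r_j,j)$. Let $\bar x_{ij}$ be the sum of the entries $z_{ije}$ over all $e$ and all these routings. Unfolding the rewards gives $R(r,\bar x)=F_1(0,n+1)$. The matrix $\bar x$ respects the capacities. Since $\pi_i$ is strictly inside at most one $g$-gap, we also have
\[
\sum_{j\colon r_j\in Q_g}\bar x_{ij}\leq\mu_i\qquad\text{for all $i$ and $g$.}
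\]

A user may still be counted in several bands. Represent type $i$ by the interval $[0,\mu_i)$. For each band separately, give its slots $j$ disjoint subintervals of lengths $\bar x_{ij}$. Each point then receives at most one slot per band, and we keep only the most expensive one. By~\eqref{eq:separation}, its price is at least $1-\eta^2$ times the sum of the prices received. This yields an assignment $x\leq\bar x$ with $R(r,x)\geq(1-\eta^2)F_1(0,n+1)$.

Suppose that $x_{ij}>0$, $r_j\in Q_g$, and $r_k\leq r_j/\eta$. By~\eqref{eq:separation}, slot $k$ is in band $g$ or lower, so $u_i^g(r)\geq\max(0,v_{ik}-r_k)$. As $i$ accepts $(r_j,j)$, condition~\eqref{eq:almost} holds. Lemma~\ref{lem:repair} gives the result, because $(1-3\eta)(1-\eta^2)\geq1-4\eta$.
\end{proof}

\section{Algorithm with Durations and Stations}\label{sec:durations}

This section proves Theorem~\ref{thm:durations}. We set $\eta=1/\lceil12/\varepsilon\rceil$. Prices are nonnegative, so all surpluses and $\Opt$ are at most $1$.

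The alternating paths of Lemma~\ref{lem:repair} are not available when an option uses several resources. We use instead the \emph{regret} of an assignment $x$ under prices $r$, which also counts the surplus lost by unserved users:
\[
\Reg(r,x)=\sum_i\mu_iu_i(r)-\sum_{i,o}x_{io}\bigl(v_{io}-r(o)\bigr)\geq0\,.
\]

\begin{lemma}\label{lem:regret}
Given prices $r\geq0$ and an assignment $x$, one linear program and its dual yield a feasible solution with revenue at least $(1-\eta)\bigl(R(r,x)-\Reg(r,x)/\eta\bigr)$.
\end{lemma}

\begin{proof}
Let $x'$ be an assignment maximizing $\sum_{i,o}x'_{io}\bigl(v_{io}-(1-\eta)r(o)\bigr)$, and let $\lambda\geq0$ be optimal dual variables for the capacities. Set $p=(1-\eta)r+\lambda$. As in Lemma~\ref{lem:repair}, complementary slackness shows that $(p,x')$ is feasible, and $R(p,x')\geq(1-\eta)R(r,x')$. Up to an additive constant, the objective is $\eta R(r,x')-\Reg(r,x')$. Optimality and $\Reg(r,x')\geq0$ give $\eta R(r,x')\geq\eta R(r,x)-\Reg(r,x)$.
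\end{proof}

\subsection{Finite Populations and Proof of Theorem~\ref{thm:durations}(i)}

Resource prices are restricted to $\Gamma=(\eta^2/\Delta)\Z\cap[0,1]$. Option prices then belong to $Q=(\eta^2/\Delta)\Z\cap[0,\Delta]$. Put $\theta=\eta^2/(S\Delta mn^3)$.

A \emph{plan} consists of resource prices $r$ in $\Gamma$ and of a routing $z^{\kappa q}$ for each mode $\kappa$ and each $q\in Q$, subject to three conditions:
\begin{itemize}
\item the entries are in $\theta\Z$, and every flow vector $\varphi_k^{\kappa q}$ has at most $2H(\eta^2)$ nonzero entries;
\item if $z^{\kappa q}_{ije}>0$, then $r(\kappa,j)=q$ and $v_{i\kappa e}-q\geq u_i(r)-\eta^2$;
\item the volumes $x_{i\kappa j}=\sum_{q,e}z^{\kappa q}_{ije}$ form an assignment.
\end{itemize}
We measure prices and assignments by
\[
\Psi(r,x)=R(r,x)-\frac1\eta\sum_iu_i(r)\Bigl(\mu_i-\sum_ox_{io}\Bigr)\,.
\]

\begin{proposition}\label{prop:plan}
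Some plan satisfies $\Psi(r,x)\geq\Opt-6\eta$.
\end{proposition}

\begin{proof}
Let $(p,x^*)$ be optimal. Lowering to $1$ the prices above $1$ preserves feasibility and revenue, because the options concerned are unused and still offer no positive surplus. Now round the prices up to $\Gamma$, obtaining $r$. Every option price increases by at most $\eta^2$, and no surplus increases. Hence $v_{io}-r(o)\geq u_i(r)-\eta^2$ when $x^*_{io}>0$, and $u_i(r)=0$ when $i$ is not fully served. In particular, $\Psi(r,x^*)\geq\Opt$.

For each pair $(\kappa,q)$, apply Proposition~\ref{prop:routing}, with parameters $\eta^2$ and $\theta$, to the options of mode $\kappa$ and price $q$. No option gains volume, so the result is a plan. At most $S\Delta n$ pairs occur, and the total volume lost is at most $2\eta^2+S\Delta mn^3\theta=3\eta^2$. A lost unit had price at most $1+\eta^2$, so it lowers $\Psi$ by at most $1+\eta^2+1/\eta\leq2/\eta$.
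\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:durations}(i)]
We use a single digraph with layers $k=0,\dots,n$. A vertex of layer $k$ records the following data.
\begin{itemize}
\item For each $(\kappa,q)$: pointers $L(\kappa,q)\in\{0,\dots,k\}$ and $N(\kappa,q)\in\{k+1,\dots,n+1\}$, and a vector $\varphi(\kappa,q,\cdot)$ satisfying~\eqref{eq:sign}. This vector has at most $2H(\eta^2)$ nonzero entries, all in $\theta\Z\cap[-1,1]$, and it vanishes in layers $0$ and $n$.
\item For each resource $(s,j)$ with $k<j<k+\Delta$: a price in $\Gamma$, and a booked volume in $\theta\Z\cap[0,1]$, which is zero in layer $0$.
\end{itemize}

An arc into layer $k$ is labeled by prices in $\Gamma$ for the resources at time $k+\Delta-1$, and by a volume $X_\kappa\in\theta\Z\cap[0,1]$ for each option $(\kappa,k)$. The tail and the label determine the prices and the updated booked volumes of all resources at times $k,\dots,k+\Delta-1$. We require these volumes to respect the capacities, and the head to record the data for the times after $k$.

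The price $\rho_\kappa$ of each option $(\kappa,k)$ is now known, and the pointers of mode $\kappa$ must obey~\eqref{eq:pointers} with $\rho=\rho_\kappa$. For $\pi_i=k$, let $U_i$ be the maximum of $0$ and of the numbers $v_{i\kappa L'(\kappa,q)}-q$ and $v_{i\kappa N'(\kappa,q)}-q$. The last requirement is that the following system, in which $i$ ranges over the types with $\pi_i=k$, has a solution $y,\sigma\geq0$:
\[
\begin{array}{l}
\varphi'(\kappa,q,e)-\varphi(\kappa,q,e)=\sum_iy_{i\kappa qe}-\sigma_{\kappa qe}\,,\\[1mm]
\sum_{\kappa,q,e}y_{i\kappa qe}\leq\mu_i\,,\qquad y_{i\kappa qe}=0\ \text{ if }v_{i\kappa e}-q<U_i-\eta^2\,,\\[1mm]
\sum_{q,e}\sigma_{\kappa qe}=X_\kappa\,,\qquad\ \ \sigma_{\kappa qe}=0\ \text{ if }q\neq\rho_\kappa\,.
\end{array}
\]
The reward of the arc is the maximum, over these solutions, of
\[
\sum_\kappa\rho_\kappa X_\kappa-\frac1\eta\sum_{i\colon\pi_i=k}U_i\Bigl(\mu_i-\sum_{\kappa,q,e}y_{i\kappa qe}\Bigr).
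\]
The number of pairs $(\kappa,q)$ is constant, so the graph has polynomial size.

A path from layer $0$ to layer $n$ defines prices $r$. The argument of Fact~\ref{fact:local}(ii), applied to each mode, gives $U_i=u_i(r)$. Every plan defines such a path through its prices, pointers, flows, and volumes. Its marginals solve the systems, so the reward of this path is at least the value $\Psi$ of the plan. By Proposition~\ref{prop:plan}, a longest path has reward at least $\Opt-6\eta$.

Apply Fact~\ref{fact:decomposition} along a longest path, for each $(\kappa,q)$. We obtain an assignment $x$ with $\Psi(r,x)\geq\Opt-6\eta$. By Fact~\ref{fact:peak}, it satisfies $v_{io}-r(o)\geq u_i(r)-\eta^2$ whenever $x_{io}>0$. The served users therefore contribute at most $\eta^2$ to the regret, and
\[
R(r,x)-\Reg(r,x)/\eta\geq\Psi(r,x)-\eta\geq\Opt-7\eta\,.
\]
Lemma~\ref{lem:regret} yields a feasible solution with revenue at least $\Opt-8\eta$.
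\end{proof}

\subsection{Non-Atomic Populations and Proof of Theorem~\ref{thm:durations}(ii)}

\begin{proof}[Proof of Theorem~\ref{thm:durations}(ii)]
Let $A=S\Delta n$ be the number of options, and set $\xi=\eta^2\underline\nu/(4A)$. Draw $m$ users and give each the volume $1/m$. Reduce every capacity by $2A\xi$. Run the previous algorithm on this \emph{sample instance}, and return the prices of its solution $(p,x)$.

For a fixed option $o$, the sets $I_o(p')$ are orthants in the $A$ coordinates $v_o-v_{o'}$, within the set of users with $v_o>-\infty$. They thus form a class of VC-dimension at most $A$. By the uniform convergence theorem~\cite{VC}, a sample size $m\geq A^2/\xi$ that is polynomial in $A$, $1/\xi$, and $\log(1/\gamma)$ ensures, with probability at least $1-\gamma$, that every such set has empirical measure within $\xi$ of its true measure.

Since $\mu$ is tie-free, almost surely no two sampled users have the same finite difference $v_o-v_{o'}$ for a given pair of choices. Whatever the prices, at most $A^2$ of them then have several best choices. Consequently, for all prices $p'$ and all volumes $x'$ that give every sampled user a best choice,
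\begin{equation}\label{eq:sample}
\Bigl|\sum_ix'_{io}-\mu(I_o(p'))\Bigr|\leq2\xi\qquad\text{for every option }o\,.
\end{equation}
Applied to $(p,x)$, this shows that $p$ respects the original capacities under $\mu$. An option that is sold has price at most $1$, so the revenue of $p$ under $\mu$ is at least $R(p,x)-2A\xi\geq R(p,x)-\eta$.

Now let $p^*$ be feasible for $\mu$, with revenue $R^*$, and let $x^*$ give every sampled user a best choice under $p^*$. By~\eqref{eq:sample}, the volumes $(1-\eta^2)x^*$ load a resource of capacity $\nu$ by at most
\[
(1-\eta^2)\nu+2A\xi\leq\nu-2A\xi\,.
\]
They form an assignment of the sample instance, with revenue at least $R^*-2\eta^2$ and regret at most $\eta^2$ under $p^*$. By Lemma~\ref{lem:regret}, the sample instance has optimal value at least $R^*-3\eta$. Thus $R(p,x)\geq\Opt-11\eta$, and $p$ earns at least $\Opt-12\eta\geq\Opt-\varepsilon$ under $\mu$.

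The sampled values are real numbers, but all our linear programs have constraint matrices with entries in $\{0,\pm1\}$. Such programs can be solved with a number of arithmetic operations and comparisons that is polynomial in their dimensions~\cite{VY}.
\end{proof}

\begin{remark}
When $S=\Delta=1$, the guarantee also holds against prices $p^*$ of arbitrary sign, which are allowed in~\cite{BM}. In the comparison with $p^*$, close the slots with $p^*_j\leq0$ and use Lemma~\ref{lem:repair}, with its parameter tending to $0$, in place of Lemma~\ref{lem:regret}.
\end{remark}

\section{Hardness Results}\label{sec:hard}

Both parts of Theorem~\ref{thm:hard} use the following observation to produce convex costs.

\begin{fact}\label{fact:convex}
If the slopes $(v_{j+1}-v_j)/(t_{j+1}-t_j)$ decrease strictly, then $v_j=-d(s-t_j)$ for some $s$ and some strongly convex $d$ with its minimum at $0$.
\end{fact}

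Indeed, for small $\alpha>0$, the piecewise linear interpolation $f$ of the points $(t_j,v_j+\alpha t_j^2)$, extended linearly, is concave. Let $s$ maximize $\bar f(t)=f(t)-\alpha t^2$, and take $d(t)=-\bar f(s-t)$.

In both reductions, we are given a graph with vertex set $[h]$ and edge set $E\neq\varnothing$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Take $h$ slots at times $t_j=j$, each with capacity equal to the total volume. Put $C=24|E|h^3$ and $b_j=C-3hj^2$. The types are as follows.
\begin{itemize}
\item Each vertex $a$ has a type of volume $1$, with values $b_a+1-2C(j-a)^2$. These are negative for $j\neq a$.
\item Each edge has a type of volume $2/C$, with value $b_j$ at its two endpoints and $b_j-h$ elsewhere.
\end{itemize}
The second differences of these values are $-4C$ and at most $-4h$, respectively, so Fact~\ref{fact:convex} applies. Let $\tau$ be the minimum size of a vertex cover, and $Z=\sum_a(b_a+1)+2|E|$. We claim that
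\[
Z-\tau-\tfrac14\leq\Opt\leq Z-\tau\,.
\]

For the lower bound, set $p_a=b_a$ on a minimum cover and $p_a=b_a+1$ elsewhere. Every vertex type buys its own slot. Every edge type buys an endpoint in the cover, and the edge types together pay at least $2|E|(1-3h^3/C)=2|E|-1/4$.

For the upper bound, in any solution vertex type $a$ pays at most $\min(b_a+1,p_a^+)$, and each edge type pays at most $2$. If $p_a\leq b_a-h$ for some $a$, the revenue is at most $Z-h\leq Z-\tau$. Otherwise, an edge type can only buy an endpoint in $W=\{a\colon p_a\leq b_a\}$. If $\ell$ edges have no endpoint in $W$, the revenue is at most $Z-|W|-2\ell\leq Z-\tau$.

A $(1-1/(2Z))$-approximation therefore determines $\tau$. Since $Z$ is polynomial in $h$, a fully polynomial scheme would solve the vertex cover problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Let $n=2h+1$ and $T=4h^2$. Set $t_a=a$ for $a\in[h]$, and $t_{h+a}=T+a$ for $a\in[h+1]$. Put $b_j=10t_j(4T-t_j)$ and $P=\{b_1,\dots,b_n\}$. The $b_j$ are increasing multiples of $10$, with $b_j\leq40Th$ for $j\leq h$ and $b_j\geq30T^2$ for $j>h$. Every type has values $b_j+w_j$, where $w_j=-1$ unless specified below.
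\begin{itemize}
\item Each vertex $a$ has a type of volume $1/b_{h+a}$, with $w_a=2$ and $w_{h+a}=1$.
\item Each edge has a type of volume $1/(|E|b_n)$, with $w_j=2$ at its endpoints and $w_n=1$.
\item One more type has $w\equiv-1$ and a volume larger than the total capacity.
\end{itemize}
Slot $n$ has capacity $0$. Every other slot has capacity equal to the total volume of the vertex and edge types. Successive slopes of $b$ decrease by at least $20$, and $w$ changes each slope by at most $3$, so Fact~\ref{fact:convex} applies.

In a feasible solution, the last type has no positive surplus. This forces $p_j\geq b_j$ for all $j$, and hence $p_n=b_n$. Nobody buys a slot with $p_j>b_j$. Let $W=\{a\in[h]\colon p_a=b_a\}$. An edge type with no endpoint in $W$ would have to be served at slot $n$, so $W$ is a vertex cover. The edge types and the types of the vertices in $W$ buy slots in $[h]$, and together they pay at most $(h+1)\cdot40Th/(30T^2)\leq1$. Every other vertex type pays at most $1$. A solution with revenue $R$ thus gives an independent set $[h]\setminus W$ of size at least $R-1$. Taking a single vertex if this is better, we get one of size at least $R/2$.

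Conversely, given an independent set, put $p_a=b_n$ for its vertices $a$, and $p_j=b_j$ for all other slots. These prices are feasible, and the type of each vertex in the set pays $1$. An $n^{1-\varepsilon}$-approximation would therefore approximate the maximum independent set within $2(2h+1)^{1-\varepsilon}$. This is NP-hard, since approximating it within $h^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$~\cite{Zuc}.
\end{proof}

\section{Conclusion}

Capacitated time slot pricing with arbitrary single-peaked users and real prices has a polynomial-time approximation scheme, and no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$. The algorithm is still a longest path computation, although the users no longer choose their slots in order. What replaces this order is the constant number of pending deadlines. The freedom to adjust prices continuously in the final transport problem cannot be dropped, as the hardness for finite price sets shows.

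Some questions remain. The degree of our polynomial is large, and we do not know whether a running time of the form $f(\varepsilon)$ times a fixed polynomial is possible. For durations and stations, our error is additive and the parameters $S$ and $\Delta$ are fixed. Finally, for populations with atoms we have treated only the optimistic convention. The pessimistic one, which coincides with it for tie-free populations, remains open.

\end{document}
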